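# Averaging for Schedule-Free: Arbitrary Weights and Exact Worst-Case Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

The last-iterate theory of `schedule-free` SGD with a scheduler requires averaging weights proportional to the learning rates, while the standard implementation uses their squares. We remove this requirement and prove a bound for all learning rates, averaging weights and momentum parameters on unconstrained convex Lipschitz problems. Under a concavity condition we also compute the exact worst-case error, which is the same for every momentum sequence. The condition holds for the default weights with linear warmup. With the warmup-stable-decay (`wsd`) schedule, the default weights attain the optimal rate $\mathcal O(DG/\sqrt T)$. Our general bound grows when the ratio of weight to learning rate oscillates, and we show that this cost is real. For primal averaging the bound is asymptotically exact on all piecewise constant schedules. For every momentum $\beta\in(0,1)$, the default weights lose a power of $T$ on some schedule that varies only by a constant factor.

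## 1 Introduction

The `schedule-free` method (Defazio et al., 2024) replaces learning rate decay by averaging. With a constant learning rate it attains the optimal rate $\mathcal O(DG/\sqrt T)$ on convex $G$-Lipschitz losses, where $D$ bounds the initial distance to a solution.

The main theorem of *Schedulers for Schedule-free* (Anonymous, 2025) extends this guarantee to any learning rates $\gamma_t$, provided that the averaging weights are $w_t=\gamma_t$. The default in practice is $w_t=\gamma_t^2$. That paper names the lack of a guarantee for the default as a limitation, and its Appendix A.5 argues that a convergence bound needs $w_t\propto\gamma_t$.

We first prove a bound that needs no relation between weights and learning rates. For a class of parameters that includes the default configuration with warmup, we sharpen it to a formula for the worst-case error at a finite horizon.

Second, we show what the relation $w_t=\gamma_t$ protects against. Without it, an oscillating schedule can feed energy into the iterates, and any positive momentum allows this to happen.

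### 1.1 Schedule-free SGD

Let $f:\mathbb R^d\to\mathbb R$ be convex and $G$-Lipschitz, with minimizer $x_\star$ and minimum $f_\star$. Starting from $x_0=z_1$ with $\|z_1-x_\star\|\le D$, where $D,G>0$, the method iterates
$$x_t=(1-c_t)x_{t-1}+c_tz_t,\qquad y_t=(1-\beta_t)z_t+\beta_tx_t,\qquad z_{t+1}=z_t-\gamma_tg_t. \tag{1}$$
The parameters $\gamma_t>0$, $c_t\in(0,1]$ and $\beta_t\in[0,1]$ are deterministic, and $c_1=1$. Conditionally on the past, the stochastic subgradient satisfies
$$\mathbb E_t[g_t]\in\partial f(y_t),\qquad \mathbb E_t\|g_t\|^2\le G^2. \tag{2}$$
For given parameters, $\mathrm{Err}_T$ denotes the supremum of $\mathbb E[f(x_T)-f_\star]$ over all such problems, in all dimensions.

Usually $c_t=w_t/W_t$ for $t\ge2$, where $W_t=w_1+\dots+w_t$. We then write $r_t=w_t/\gamma_t$. The *default weights* are $w_t=\gamma_t^2$. They also appear in a *shifted* form, with $w_1=0$ and $w_{t+1}=\gamma_t^2$. In this indexing, Theorem 2.1 of Anonymous (2025) says that $w_t=\gamma_t$ gives
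$$\mathbb E[f(x_T)-f_\star]\le\frac{D^2+G^2\sum_{t=1}^T\gamma_t^2+2\gamma_1(f(x_1)-f_\star)}{2\sum_{t=1}^T\gamma_t}. \tag{3}$$

### 1.2 Contributions and Background

**Schedule-free theory.** Defazio et al. (2024) bound the error by a weighted regret for arbitrary weights. The usual telescoping controls this regret when $r_t$ is nonincreasing, which excludes the default weights with warmup. Tao et al. (2018), Defazio & Gower (2021) and Sebbouh et al. (2021) analyze primal averaging, the case $\beta_t\equiv1$. Oikonomou et al. (2025) prove rates for Polyak steps with uniform weights. Chae & Kim (2026) allow warmup and bound gradient norms for smooth nonconvex losses.

*Contributions.* Theorem 2.1(a) covers all parameters without assuming bounded iterates. It is a short extension of the Lyapunov argument used for primal averaging. Corollary 2.3 deduces the optimal rate for the default weights with `wsd`.

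**Exact worst-case rates.** Zamani & Glineur (2023) found exact last-iterate rates for the subgradient method using a moving comparison point. Zhu et al. (2026, Lemmas 3.1 and 3.3) develop this argument, with matching instances, for weighted averages of deterministic subgradient iterates. That corresponds to $\beta_t\equiv0$, where averaging does not affect the trajectory. Grimmer & Shen (2026) and Condat & Richtárik (2026) obtain exact rates for smooth and proximal SGD, using instances with one coordinate per noise injection. We borrow both the moving comparison point and this type of instance.

*Contributions.* With momentum, no subgradient at $z_t$ is available. We identify a concavity condition under which the moving comparison point still works. It gives the exact error for every momentum sequence, and Theorem 2.1(d) shows that it cannot be dropped. Corollary 2.2 verifies it for the default configuration.

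**Resonance.** Banman et al. (2022) showed that covariate shift can destabilize momentum through parametric resonance.

*Contributions.* Section 3 shows that the schedule alone can have such an effect on a fixed convex loss. We give the sharp constant for $\beta=1$ and a polynomial loss for every $\beta\in(0,1)$.

## 2 Convergence Analysis and Implications

Fix $T\ge2$. Our general bound is
$$U_T=\frac{c_T}{2\gamma_T}\Big(M_1D^2+G^2\sum_{t=1}^TM_t\gamma_t^2\Big),\qquad M_t=\prod_{s=t}^{T-1}\max\Big\{1,\frac{\gamma_{s+1}c_s(1-c_{s+1})}{\gamma_sc_{s+1}}\Big\}. \tag{4}$$
In terms of weights, the fraction inside the product is $r_s/r_{s+1}$.

For the exact formula, let $P_t=1-\prod_{s=t}^T(1-c_s)$ be the total weight that $x_T$ puts on $z_t,\dots,z_T$. Then $x_T=x_1-\sum_{t<T}\alpha_tg_t$, with *effective learning rates* $\alpha_t=\gamma_tP_{t+1}$. Define
$$H_T=\sqrt{\alpha_{T-1}},\qquad H_t=H_{t+1}+\frac{\alpha_t}{H_{t+1}},\qquad V_T=\frac{D^2}{2H_1^2}+G^2\Big(\frac{H_1^2}{2}-\sum_{t<T}\alpha_t\Big). \tag{5}$$
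Put $v_t=P_{t+1}/H_{t+1}$ for $0\le t<T$, $v_T=v_{T-1}$, and $\pi_t=v_t-v_{t-1}$. Finally, let
$$\mathcal K=\Big\{a\in[0,\infty)^T:\ \frac{a_t}{c_t}\ge a_{t+1}\Big(\frac1{c_{t+1}}-1\Big)\text{ for all }t<T\Big\}.$$
In terms of weights, the inequality reads $a_tw_{t+1}\ge a_{t+1}w_t$. For positive weights, $\pi\in\mathcal K$ therefore means that $v_t$ is a nondecreasing concave function of $W_t$.

The results of this section are proved in Appendix A.

**Theorem 2.1.** Consider (1)–(2) with arbitrary $\gamma_t$, $c_t$ and $\beta_t$.

(a) We always have $\mathrm{Err}_T\le U_T$.

(b) If $\pi\in\mathcal K$, then $\mathrm{Err}_T\le V_T$.

(c) If $\pi\ge0$ and
$$D\le GH_1^2,\qquad \alpha_t\le H_{t+1}^2\quad(1\le t\le T-2), \tag{6}$$
then $\mathrm{Err}_T\ge V_T$. Hence $\pi\in\mathcal K$ and (6) give $\mathrm{Err}_T=V_T$ for every momentum sequence.

(d) If $\pi\ge0$, the inequalities (6) are strict, and $\pi\notin\mathcal K$, then $\mathrm{Err}_T>V_T$ for $\beta_t\equiv1$.

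Condition (6) asks that the total step is not too short for the distance $D$, and that no step dominates those after it.

For $w_t=\gamma_t$ we have $M_t\equiv1$, so (a) implies (3). Suppose in addition that $\gamma_T=\gamma_{T-1}$, and write $\Gamma=\sum_t\gamma_t$. Then (5) gives $H_t=\Gamma^{-1/2}\sum_{s\ge t}\gamma_s$ and $\pi=0$. If $D\le G\Gamma$ and $\gamma_t\le\sum_{s>t}\gamma_s$ for $t<T$, the worst-case error is thus exactly $(D^2+G^2\sum_t\gamma_t^2)/(2\Gamma)$.

### 2.1 The Implicit Schedule

Plain SGD with learning rates $\alpha_t$ is the case $c_t\equiv1$ of (1). It has the same $H_t$ and $V_T$, its $v_t$ is nondecreasing, and its cone $\mathcal K$ is the whole orthant. So when $\pi\in\mathcal K$ and (6) hold, *`schedule-free` has exactly the worst-case error of the last iterate of SGD with learning rates $\alpha_t$*, although the two methods query different points.

Schedules of this form appear in the upper bounds of Defazio et al. (2023). For constant $\gamma_t$ and uniform weights, $\alpha_t$ is linear decay.

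### 2.2 Application to Warmup and `wsd` Schedules

We begin with the configuration used in practice.

**Corollary 2.2.** Let $\gamma_t=\gamma\min\{t/T_w,1\}$ with an integer $T_w\ge1$. Use the default weights, shifted or not. If $T\ge\frac32T_w+6$, then $\mathrm{Err}_T\le V_T$ for every momentum sequence, with equality whenever $D\le GH_1^2$.

Part (a) also handles a cooldown. Call a sequence *unimodal* if it is first nondecreasing and then nonincreasing.

**Corollary 2.3.** Let $\gamma_t=\gamma\eta_t$, where $\eta$ is unimodal with maximum $1$ and $\gamma=D/(G\sqrt{\sum_t\eta_t^2})$. For the default weights and every momentum sequence,
$$\mathrm{Err}_T\le DG\Big/\sqrt{\textstyle\sum_t\eta_t^2}.$$
In particular, the `wsd` schedule $\eta_t=\min\{t/T_w,\,1,\,(T-t+1)/T_d\}$, with positive integers $T_w+T_d\le T$, gives
$$\mathrm{Err}_T\le\frac{DG}{\sqrt{T-\frac23(T_w+T_d)}}\le\frac{\sqrt3\,DG}{\sqrt T}. \tag{7}$$
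For the shifted weights and $T_d\ge2$, the bounds (7) hold with an extra factor $1+3/T_d$.

With 5% warmup and 25% cooldown, (7) is at most $1.12\,DG/\sqrt T$. The minimax error after $T-1$ subgradient queries is $DG/\sqrt T$ (Drori & Teboulle, 2016).

## 3 Oscillating Learning Rates

The factor $M_t$ multiplies over all decreases of $r_t$, so it can be large even if $r_t$ stays in a narrow range. The next two results, proved in Appendix B, show that this reflects the behavior of the method.

**Theorem 3.1.** Fix $0=\tau_0<\dots<\tau_k=1$ and positive numbers $\eta_j,\omega_j$. For $t/T\in(\tau_{j-1},\tau_j]$, let $\gamma_t=\eta_jD/(G\sqrt T)$, $w_t=\omega_j$ and $\beta_t=1$. Then $\mathrm{Err}_T/U_T\to1$ as $T\to\infty$.

For example, let $\eta_j$ alternate between $1$ and $\frac12$ on $2n$ equal intervals. With $w_t=\gamma_t$ the error is asymptotically $\frac{13}{12}DG/\sqrt T$. With the default weights it is asymptotically at least $\frac25\,2^nDG/\sqrt T$.

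Reducing the momentum does not remove the problem.

**Theorem 3.2.** For every $\beta\in(0,1)$ there are $K>1$ and $a>0$ with the following property. For all large $T$ there is a schedule $\gamma_t=\eta_tD/(G\sqrt T)$ with $1/K\le\eta_t\le1$ such that, for the default weights and $\beta_t\equiv\beta$,
$$\mathrm{Err}_T\ge DG\,T^{a-1/2}.$$
The instance uses exact subgradients in dimension $\mathcal O(\log T)$.

On the same schedule, $w_t=\gamma_t$ gives error at most $KDG/\sqrt T$ by Theorem 2.1(a). The default weights with $\beta=0$ give at most $K^2DG/\sqrt T$, by Jensen's inequality and the usual SGD bound $\sum_t\gamma_t\mathbb E[f(z_t)-f_\star]\le D^2$. The loss therefore needs both momentum and mismatched weights.

## 4 Conclusion and Limitations

We gave a last-iterate bound for `schedule-free` SGD with arbitrary averaging, and the exact error of its default configuration. The default weights achieve the optimal rate with `wsd`, but they can lose it under oscillating schedules.

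We do not determine $\mathrm{Err}_T$ for all parameters, and $U_T$ can be loose outside the setting of Theorem 3.1. The stochastic lower bounds use noise whose direction changes with $t$. They concern the oracle model (2), and we do not claim them for the smaller class of i.i.d. convex sample losses. In Theorem 3.2, $K$ is large and $a$ is small. We do not treat adaptive learning rates or preconditioning, and we report no experiments.

## A Convergence Theory for Arbitrary Averaging

### A.1 Auxiliary Lemmas

Write $\delta_t=\mathbb E[f(x_t)-f_\star]\ge0$ and $\psi_t=\delta_t/c_t-(1/c_t-1)\delta_{t-1}$. The first lemma is the one-step inequality of Defazio et al. (2024) and Anonymous (2025, Lemma A.1), with a general comparison point.

**Lemma A.1.** If $u$ is square integrable and determined by $g_1,\dots,g_{t-1}$, then
$$\mathbb E\langle g_t,z_t-u\rangle\ge\psi_t-\mathbb E[f(u)-f_\star].$$

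*Proof.* Let $\ell(x)=f(y_t)+\langle\mathbb E_tg_t,x-y_t\rangle$. The function $h=f-\ell$ is convex, nonnegative, and zero at $y_t$. We have $y_t=x_{t-1}+b(z_t-x_{t-1})$ with $b=1-\beta_t+\beta_tc_t\in[c_t,1]$. Thus $x_t=(1-c_t/b)x_{t-1}+(c_t/b)y_t$, which gives $h(x_t)\le(1-c_t)h(x_{t-1})$. Since $\ell$ is affine,
$$\frac{f(x_t)}{c_t}-\Big(\frac1{c_t}-1\Big)f(x_{t-1})\le\ell(z_t)\le f(u)+\langle\mathbb E_tg_t,z_t-u\rangle.$$
Take expectations. ∎

**Lemma A.2.** Given $a\in\mathbb R^T$ and $t\le T$, put $\mu_s=a_s/c_s-a_{s+1}(1/c_{s+1}-1)$ for $s<t$, and $\mu_t=a_t/c_t$. Then
$$\sum_{s\le t}a_sz_s=\sum_{s\le t}\mu_sx_s,\qquad\sum_{s\le t}a_s\psi_s=\sum_{s\le t}\mu_s\delta_s,\qquad\sum_{s\le t}a_s=\sum_{s\le t}\mu_s.$$
If $a\in\mathcal K$, then all $\mu_s\ge0$.

*Proof.* Substitute $z_s=x_s/c_s-(1/c_s-1)x_{s-1}$ and collect terms, using $c_1=1$. The pairs $(\psi,\delta)$ and $(1,1)$ satisfy the same relation. The last claim is the definition of $\mathcal K$. ∎

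In the next lemma, $v$ and $M$ are free parameters.

**Lemma A.3.** Let $v_0,\dots,v_T>0$ and $M_1\ge\dots\ge M_T>0$. Put
$$\pi_t=v_t-v_{t-1},\qquad H_t=\sum_{s=t}^TM_s\gamma_sv_s,\qquad a_t=v_{t-1}H_t-v_tH_{t+1}.$$
If $\pi,a\in\mathcal K$, then
$$\frac{a_T}{c_T}\delta_T\le\frac12\Big(M_1v_0^2D^2+G^2\sum_{t=1}^TM_tv_t^2\gamma_t^2\Big).$$

*Proof.* Define $u_t$ by $v_tu_t=v_0x_\star+\sum_{s\le t}\pi_sz_s$. By Lemma A.2, $u_t$ is a convex combination of $x_\star,x_1,\dots,x_t$, and Jensen's inequality gives
$$v_t\,\mathbb E[f(u_t)-f_\star]\le\sum_{s\le t}\pi_s\psi_s.$$
Let $\xi_t=v_{t-1}(z_t-u_{t-1})$. Then $\|\xi_1\|\le v_0D$ and $\xi_t=v_t(z_t-u_t)$, so $\xi_{t+1}=\xi_t-\gamma_tv_tg_t$. Expanding the square and applying Lemma A.1 with $u=u_t$,
$$2\gamma_tv_t\Big(v_t\psi_t-\sum_{s\le t}\pi_s\psi_s\Big)\le\mathbb E\|\xi_t\|^2-\mathbb E\|\xi_{t+1}\|^2+\gamma_t^2v_t^2G^2.$$
Multiply by $M_t/2$ and sum over $t$. Because $M_t$ is nonincreasing, the right side is at most the claimed bound. On the left, the coefficient of $\psi_t$ is $M_t\gamma_tv_t^2-\pi_tH_t=a_t$. Finally, Lemma A.2 and $\delta_s\ge0$ give $\sum_ta_t\psi_t\ge a_T\delta_T/c_T$. ∎

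### A.2 Proof of Theorem 2.1

**(a)** Apply Lemma A.3 with $v\equiv1$ and $M_t$ from (4). Then $\pi=0$ and $a_t=M_t\gamma_t$. The definition of $M_t$ gives $a\in\mathcal K$.

**(b)** Once the $c_t$ are fixed, $x_T$ does not depend on $\gamma_T$. So in (b)–(d) we may set $\gamma_T=\gamma_{T-1}$. Then (5) says that $H_t=\sum_{s\ge t}\gamma_sv_s$. Take $M\equiv1$ in Lemma A.3. Since $v_{t-1}H_t=P_t$, the coefficient $a_t$ equals
$$p_t:=P_t-P_{t+1}=c_t\prod_{s>t}(1-c_s)=\gamma_tv_t^2-\pi_tH_t. \tag{8}$$
This sequence satisfies the inequalities defining $\mathcal K$ with equality, and $p_T=c_T$. Hence $\delta_T\le\frac12(v_0^2D^2+G^2\sum_t\gamma_t^2v_t^2)$.

Expanding $H_{i+1}^2$ and using $\alpha_t=\gamma_tv_tH_{t+1}$ gives
$$H_{i+1}^2=\sum_{t=i+1}^T\gamma_t^2v_t^2+2\sum_{t=i+1}^{T-1}\alpha_t. \tag{9}$$
With $i=0$ and $v_0=1/H_1$, this shows that the bound equals $V_T$.

**(c)** Work in $\mathbb R^T$ with basis $e_0,\dots,e_{T-1}$. Starting from $A_0=D$, define recursively
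$$\varepsilon_i=\frac{A_iv_i}{H_{i+1}},\qquad\sigma_t^2=G^2-\sum_{i<t}\varepsilon_i^2,\qquad A_t=\gamma_t\sigma_t.$$
Then $\sigma_1^2=G^2-D^2/H_1^4$ and $\sigma_{t+1}^2=\sigma_t^2(1-\alpha_t^2/H_{t+1}^4)$. By (6) and $H_T^2=\alpha_{T-1}$, these numbers are nonnegative and $\sigma_T=0$. In particular $\|\varepsilon\|=G$.

With independent uniform signs $\zeta_t$ and $\operatorname{sign}0=0$, take
$$f(x)=\sum_i\varepsilon_i|x^{(i)}|,\qquad z_1=De_0,\qquad g_t=\sum_i\varepsilon_i\operatorname{sign}(y_t^{(i)})e_i+\sigma_t\zeta_te_t, \tag{10}$$
omitting the noise at $t=T$. Only coordinates $i<t$ of $y_t$ can be nonzero. So $\|g_t\|\le G$, and (2) holds.

Coordinate $i$ of $z_t$ is zero for $t\le i$ and equals $\pm A_i$ at $t=i+1$. If $A_i=0$, it stays zero. Otherwise, monotonicity of $v$ gives $H_{i+1}\ge v_i\sum_{s>i}\gamma_s$, and so
$$A_i-\varepsilon_i\sum_{i<s<t}\gamma_s>0\qquad(i<t\le T).$$
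By induction this number is $|z_t^{(i)}|$, and $z_t^{(i)},x_t^{(i)},y_t^{(i)}$ all keep the initial sign, for any $\beta_t$. Thus
$$|x_T^{(i)}|=A_iP_{i+1}-\varepsilon_i\sum_{i<t<T}\alpha_t=\varepsilon_i\Big(H_{i+1}^2-\sum_{i<t<T}\alpha_t\Big).$$
Using (9) and then exchanging sums,
$$f(x_T)=\frac12\sum_i\Big(A_i^2v_i^2+\varepsilon_i^2\sum_{t>i}\gamma_t^2v_t^2\Big)=\frac12\Big(v_0^2D^2+\sum_{t=1}^T\gamma_t^2v_t^2\Big(\sigma_t^2+\sum_{i<t}\varepsilon_i^2\Big)\Big)=V_T.$$

**(d)** We perturb the instance of (c). Strictness in (6) makes every $\varepsilon_i$ positive. Let $X_t$ and $Z_t$ be the coordinatewise absolute values of $x_t$ and $z_t$. They are deterministic and satisfy the averaging recursion in (1). The support of $X_t$ is exactly $\{0,\dots,t-1\}$, so $X_1,\dots,X_T$ form a basis.

By summation by parts, coordinate $i$ of $v_TZ_T-\sum_t\pi_tZ_t$ is $v_iA_i-\varepsilon_i(H_{i+1}-H_T)=H_T\varepsilon_i$. Lemma A.2, applied to $\pi$, therefore gives
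$$H_T\varepsilon=v_TZ_T-\sum_t\mu_tX_t.$$
Since $\pi\ge0$, $\pi_T=0$ and $\pi\notin\mathcal K$, we have $\mu_s<0$ for some $s\le T-2$. Choose $u$ with $\langle u,X_s\rangle=-1$ and $\langle u,X_t\rangle=0$ for $t\ne s$. As $Z_T\in\operatorname{span}\{X_{T-1},X_T\}$, we get $H_T\langle\varepsilon,u\rangle=\mu_s<0$.

So for small $\theta>0$, and then small $\theta'>0$, the vector $\varepsilon'=\varepsilon+\theta u+\theta'e_{T-1}$ is positive and has norm below $G$. It satisfies $\langle\varepsilon',X_t\rangle\le f(x_t)$ for $t<T$, and $\langle\varepsilon',X_T\rangle>V_T$.

The function $\tilde f(x)=\max\{f(x),\sum_i\varepsilon_i'|x^{(i)}|\}$ is convex, $G$-Lipschitz and minimized at $0$. It dominates $f$ and agrees with $f$ at $y_t=x_t$ for $t<T$. Hence $g_1,\dots,g_{T-1}$ are valid for $\tilde f$, while $\tilde f(x_T)>V_T$. ∎

### A.3 Proof of Corollary 2.2

Here $\gamma_T=\gamma_{T-1}$, and both $w_t$ and $r_t$ are nondecreasing. We prove $\pi\in\mathcal K$ by backward induction from $\pi_T=0$. Let $t\ge2$ and suppose that $\pi_s\ge0$ for all $s\ge t$. Put $k=\pi_t/p_t$ and $\theta=\pi_t/v_t\in[0,1)$. We must show that $\pi_{t-1}\ge kp_{t-1}$.

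From (8) and $H_{t-1}=H_t+\gamma_{t-1}v_{t-1}$,
$$(\pi_{t-1}-kp_{t-1})H_{t-1}=\gamma_{t-1}\Big[v_{t-1}(v_{t-1}-kp_{t-1})-v_t^2\frac{r_{t-1}}{r_t}\Big].$$
Since $kp_{t-1}\le\pi_t$, the first term in the bracket is at least $v_t^2(1-\theta)(1-2\theta)$. It therefore suffices to prove
$$3\theta\le1-r_{t-1}/r_t. \tag{11}$$

Write $N=T_w$. Scale the weights so that $w_t=\min\{t-j,N\}^2$, with $j=1$ in the shifted case and $j=0$ otherwise. By the induction hypothesis, $v_t^2\le v_T^2=p_T/\gamma_T$ and $v_tH_t\ge P_t$. So (8) gives
$$\theta\le\frac{N\min\{t,N\}-w_t}{\sum_{s\ge t}w_s}.$$
For $t>N$ this is zero, and (11) holds. For $t\le N$ we have $r_{t-1}/r_t\le1-1/t$, because $r_t/t$ is nondecreasing in that range. Also $w_t\ge t^2-2t$, so
$$3t(Nt-w_t)\le3t^2(N-t)+6t^2\le\tfrac49N^3+6N^2\le N^2(T-N)\le\sum_{s\ge t}w_s.$$
Thus $3\theta\le1/t$, which proves (11).

Finally, $\gamma_tv_t$ is nondecreasing, so $\alpha_t=\gamma_tv_tH_{t+1}\le H_{t+1}^2$. Apply Theorem 2.1(b) and (c). ∎

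### A.4 Proof of Corollary 2.3

If $r$ is unimodal, then $r_TM_t=\max_{s\ge t}r_s$. Since $c_T/\gamma_T=r_T/W_T$,
$$U_T\le\frac{\max_tr_t}{2W_T}\Big(D^2+G^2\sum_t\gamma_t^2\Big)=\frac{D^2\max_tr_t}{W_T}.$$
For the default weights, $r_t=\gamma\eta_t$ and $W_T=\gamma^2\sum_t\eta_t^2$. This gives the first claim. A linear ramp of length $N$ contributes at least $N/3$ to $\sum_t\eta_t^2$, which gives (7).

For the shifted weights with `wsd`, $r_1=0$ and $r_t=\gamma\eta_{t-1}^2/\eta_t$. This sequence increases to $\gamma$ and stays there until the cooldown. It then takes the values $\gamma(n+1)^2/(nT_d)$ for $n=T_d-1,\dots,1$. So it is unimodal, with maximum $\gamma T_d/(T_d-1)$. Moreover $\gamma^2\sum_t\eta_t^2\le(1+T_d^{-2})W_T$. The product of these two extra factors is at most $1+3/T_d$. ∎

## B Proofs for Oscillating Learning Rates

### B.1 Auxiliary Lemma

In the setting of Theorem 3.1, regard $\eta$ and $\omega$ as step functions on $[0,1]$. Put
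$$\rho_j=\omega_j/\eta_j,\qquad m(\tau)=\prod_{j<k:\ \tau_j>\tau}\max\{1,\rho_j/\rho_{j+1}\}.$$

**Lemma B.1.** Let $\tau\in[0,1)\setminus\{\tau_1,\dots,\tau_{k-1}\}$. For each $\lambda>0$ there is a unique Lipschitz pair $(S,Z)$ on $[\tau,1]$ with $S(\tau)=0$, $Z(\tau)=1$ and
$$S'=\omega Z\ \text{ a.e.},\qquad Z'=-\lambda\eta\operatorname{sign}S\ \text{ a.e. on }\{S\ne0\}. \tag{12}$$
Moreover, $\sup_{\lambda>0}\lambda|S(1)|\ge\rho_km(\tau)/2$.

*Proof.* Discard the time before $\tau$, merge adjacent intervals with equal $\rho_j$, and renumber the intervals as $1,\dots,k$. Let $L_j$ be the integral of $\eta$ over interval $j$.

*The solution.* On interval $j$, the quantity $Z^2+2\lambda|S|/\rho_j$ has derivative zero almost everywhere. On $\{S\ne0\}$ this follows from (12), and almost everywhere on $\{S=0\}$ we have $S'=Z=0$. Call this constant $R_j^2$. Then $R_1=1$, and $R_{j+1}^2/R_j^2$ lies between $1$ and $\rho_j/\rho_{j+1}$.

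In particular $Z\ne0$ at the zeros of $S$, so these zeros are isolated. Hence $Z$ runs back and forth between $\pm R_j$ at speed $\lambda\eta$. This determines the solution.

*The phase.* Write $Z=R_j\chi(\phi)$, where $\chi$ is the even $4$-periodic function with $\chi(\phi)=1-\phi$ on $[0,2]$. The phase $\phi$ starts at $0$ and grows at rate $\lambda\eta/R_j$. Even integers correspond to $S=0$, and odd integers to $Z=0$.

At a breakpoint the signs of $S$ and $Z$ are unchanged. So $\phi$ is reset by a continuous map that preserves every interval between consecutive integers. Let $\phi_j$ be the phase at the end of interval $j$, with $\phi_0=0$, and let $N_j=\lambda/R_j$. These are continuous in $\lambda$, and
$$|\phi_j-\phi_{j-1}-L_jN_j|\le1,\qquad R_{j+1}=R_jh_j(\phi_j),\qquad h_j^2=\chi^2+(1-\chi^2)\frac{\rho_j}{\rho_{j+1}}. \tag{13}$$

*Choosing $\lambda$.* Fix $\epsilon\in(0,1)$. We construct closed intervals $[\Lambda,2\Lambda]=I_0\supset I_1\supset\dots\supset I_k$ with $\phi_j(I_j)=[n_j,n_j+\epsilon]$. Here $n_j$ is an odd integer if $j=k$ or $\rho_j>\rho_{j+1}$, and an even integer otherwise. By continuity, $I_j$ exists as soon as $\phi_j(I_{j-1})$ has length at least $3$. For $j=1$ this holds when $\Lambda$ is large, since $\phi_1=L_1\lambda$.

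Suppose that $I_j$ has been chosen, with $j<k$. On $I_j$, both $\phi_j$ and $\phi_{j-1}$ vary by at most $1$. By (13), $N_j$ varies by at most $4/L_j$, and $N_j$ is at least a constant times $\Lambda$. Meanwhile $h_j(\phi_j)$ takes the values $h_j(n_j)$ and $h_j(n_j+\epsilon)$, which are distinct and do not depend on $\Lambda$.

So $N_{j+1}=N_j/h_j(\phi_j)$ varies on $I_j$ by an amount that tends to infinity with $\Lambda$. By (13), so does $\phi_{j+1}$. The construction therefore succeeds for large $\Lambda$.

For $\lambda\in I_k$, (13) gives $R_k^2=m(\tau)+\mathcal O(\epsilon)$, and $\chi(\phi_k)^2\le\epsilon^2$. Since $\lambda|S(1)|=\rho_kR_k^2(1-\chi(\phi_k)^2)/2$, letting $\epsilon\to0$ finishes the proof. ∎

### B.2 Proof of Theorem 3.1

By Riemann summation,
$$\frac{\sqrt T\,U_T}{DG}\longrightarrow\frac{\rho_k}{2\int_0^1\omega}\Big(m(0)+\int_0^1m\eta^2\Big). \tag{14}$$
By Theorem 2.1(a), only a matching lower bound is needed.

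For $0\le i<T$ and $\lambda>0$, start from $S_i=0$, $Z_{i+1}=1$ and iterate
$$S_t=S_{t-1}+w_tZ_t/T,\qquad Z_{t+1}=Z_t-\lambda\eta(t/T)\operatorname{sign}(S_t)/T. \tag{15}$$
Choose $\lambda_i\in(0,T^{1/4}]$ to maximize $\lambda|S_T|$ up to an error $1/T$. Call the resulting value $\Phi_i$.

Fix $\lambda$ and $\tau$ as in Lemma B.1, and take $i=\lceil\tau T\rceil$. As functions of $t/T$, the linear interpolants of (15) are uniformly bounded and uniformly Lipschitz. Every uniform limit satisfies (12). By uniqueness they converge to the solution in the lemma. Since each fixed $\lambda$ is eventually allowed,
$$\liminf_{T\to\infty}\Phi_{\lceil\tau T\rceil}\ge\rho_km(\tau)/2. \tag{16}$$

Put $\gamma=D/(G\sqrt T)$. Use the instance (10) with
$$\sigma_t^2=G^2(1-T^{-1/4}),\qquad A_0=D,\qquad A_t=\gamma_t\sigma_t,\qquad\varepsilon_i=\frac{\lambda_iA_i}{\gamma T}.$$
Then $\|\varepsilon\|^2=\mathcal O(G^2T^{-1/2})$, so the instance is admissible for large $T$. Since $y_t=x_t$, coordinate $i$ follows (15) with $\lambda=\lambda_i$, where $z_t^{(i)}=\pm A_iZ_t$ and $x_t^{(i)}=\pm A_iTS_t/W_t$. Therefore
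$$f(x_T)=\frac{\sum_iA_i^2\Phi_i}{\gamma W_T}=\frac{D^2}{\gamma W_T}\Big(\Phi_0+\frac{1-T^{-1/4}}T\sum_{i=1}^{T-1}\eta(i/T)^2\Phi_i\Big).$$
By (16) and Fatou's lemma, $\liminf\sqrt Tf(x_T)/(DG)$ is at least the limit in (14). ∎

### B.3 Proof of Theorem 3.2

By scaling, take $D=G=1$. Put $\gamma=T^{-1/2}$ and $\kappa=1/(1-\beta)>1$. We prescribe gradients that make the iterates spiral outward, and then build a convex function that has them as subgradients.

**Step 1: the path.** Fix an integer $n$ with $(\kappa-1)n>3$. In the plane, let $\bar q_0=(1,0)$, and for $1\le i\le n$ let
$$\bar d_i=(-(i+1)h^2,\,h),\qquad\bar q_i=\bar q_{i-1}+\bar d_i,\qquad\bar z_i=\bar q_0+\kappa(\bar q_i-\bar q_0).$$
Put $\varrho=\|\bar z_n\|$. Fix $h>0$ small enough that the following hold:

- (i) $\langle\bar d_i,\bar d_k\rangle>0$ for all $i,k$;
- (ii) $\langle\bar d_i,\bar q_i\rangle=-h^2+\mathcal O(h^4)<0$;
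- (iii) $\varrho^2\ge1+\kappa nh^2((\kappa-1)n-3)>1$;
- (iv) each $\bar z_i$ has first coordinate in $[0,1]$, and $\|\bar z_n-\bar q_n\|\le\frac14$.

Take orthonormal vectors $e_0,e_1,\dots$, and define
$$b_0=e_0,\qquad E_j(u,u')=ub_j+u'\varrho^je_{j+1},\qquad b_{j+1}=E_j\bar z_n.$$
By induction, $b_j\in\operatorname{span}\{e_0,\dots,e_j\}$ has norm $\varrho^j$, and $E_j$ is $\varrho^j$ times an isometry. For $m=jn+i$ with $1\le i\le n$, put
$$d_m=E_j\bar d_i,\qquad q_m=E_j\bar q_i,\qquad\hat d_m=d_m/\|d_m\|,\qquad s_m=\varrho^j.$$
From now on, the constants in $\mathcal O$, $\gtrsim$ and $\asymp$ depend only on $\beta,n,h$. We fix $\epsilon>0$ small compared with these constants.

**Step 2: the schedule.** Put $L=\epsilon^{-2}$ and $K=L^n$. Let $J$ be the largest integer with $L^{Jn+1}\le\sqrt T/(2K)$, and let $m_\star=Jn+1$. Split time into consecutive blocks $1,\dots,m_\star$. Blocks $jn+1,\dots,jn+n$ form cycle $j$, and the last block alone forms cycle $J$. Call a step *large* if $\gamma_t\in[\gamma/2,\gamma]$, and *small* if $\gamma_t\in[\gamma/K,2\gamma/K]$.

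For $m<m_\star$, the learning rates of block $m$ sum to $\Lambda_m=L^m$. The first block of a cycle opens with equal large steps of sum $\epsilon\Lambda_m$. The rest of that block, and each other block, consists of equal small steps. All these sums exceed $1$, so they can be met exactly.

By the choice of $J$, these blocks use at most $T/2$ steps. The last block consists of all remaining steps, with $\gamma_t=\gamma$. Denote their sum by $\epsilon\Lambda_{m_\star}$. Then $L^{m_\star}\le\Lambda_{m_\star}\le\sqrt T/\epsilon$.

Start at $z_1=e_0$. Throughout block $m$, use the gradient $g^{(m)}=-\kappa d_m/\Lambda_m$. In cycle $j<J$, the sequence $z$ then moves along the polygon $b_j,E_j\bar z_1,\dots,E_j\bar z_n=b_{j+1}$.

**Step 3: the query points.** Consider cycle $j$, and write $s=\varrho^j$. All iterates so far have norm $\mathcal O(s)$. The large steps of the cycle have total weight $\Omega\ge\epsilon\gamma\Lambda_{jn+1}/2$. Summing geometric series shows that all earlier steps weigh at most $4\epsilon\Omega$, and the small steps of the cycle at most $8\epsilon\Omega$.

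During the large steps, $z_t=b_j+\mathcal O(\epsilon s)$. Hence $x_t=b_j+\mathcal O(\epsilon s)$ from the last large step to the end of the cycle. Consequently, up to an error $\mathcal O(\epsilon s)$:

- during the large steps, $y_t$ lies on the segment $[q_{jn},b_j]$, where $q_0=b_0$;
- during the small steps of block $m$, $y_t$ lies on the segment $[q_m-d_m,q_m]$.

For $m<m_\star$, let $Y_m$ be the last query point of block $m$, and put $Y_{m_\star}=q_{m_\star}$. A single step moves $z$ by $\mathcal O(s/L)$, so $Y_m=q_m+\mathcal O(\epsilon s_m)$.

We need two finer estimates. Suppose that steps $t$ and $t+1$ are small, with $t$ in block $m$. Then $c_{t+1}\le\gamma_{t+1}^2/\Omega\le8\epsilon\gamma_t/\Lambda_m$, and so
$$y_{t+1}-y_t=\frac{\gamma_t}{\Lambda_m}\big(d_m+\mathcal O(\epsilon s)\big). \tag{17}$$
Next let $t$ be a large step of cycle $j\ge1$. Let $t_0$ be the last step of the previous cycle, and put $\theta=1-W_{t_0}/W_t$. Then $x_t-x_{t_0}=\theta(b_j-b_{j-1}+\mathcal O(\epsilon s))$. The fraction of the large steps already taken is at most $\theta W_t/\Omega\le2\theta$, so $z_t-b_j=\mathcal O(\epsilon\theta s)$. Therefore
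$$y_t-Y_{jn}=\frac{\gamma_{t_0}}{\Lambda_{jn}}d_{jn}+\beta\theta\big(b_j-b_{j-1}+\mathcal O(\epsilon s)\big). \tag{18}$$

**Step 4: three inequalities.** We claim the following.

- (A) For $t$ in block $m$, $\langle\hat d_m,Y_m-y_t\rangle\gtrsim\|Y_m-y_t\|$. For $m\ge2$, also $\langle\hat d_m,Y_m-Y_{m-1}\rangle\gtrsim s_m$.
- (B) If $u=0$, or $u=y_t$ with $t$ after block $m+1$, then $\langle\hat d_m,u-Y_m\rangle\gtrsim s_m$.
- (C) For $t$ in block $m+1$, $\langle\hat d_m,y_t-Y_m\rangle\gtrsim\|y_t-Y_m\|$.

Write $m=jn+i$ and $s=s_m$.

*Proof of (A).* For small steps, sum (17). For $i\ge2$ we also have $Y_m-Y_{m-1}=d_m+\mathcal O(\epsilon s)$. For $i=1$ and $u\in[q_{jn},b_j]$, property (iv) gives
$$\langle d_m,q_m-u\rangle=\|d_m\|^2-2h^2\langle b_j,b_j-u\rangle\ge h^2s^2/2. \tag{19}$$
By Step 3, this covers the large steps and $Y_{m-1}$.

*Proof of (B).* Let $\varphi(u)=\langle\hat d_m,u-q_m\rangle$. It suffices to show $\varphi(u)\gtrsim s$. By (ii), $\varphi(0)\gtrsim s$, which settles $m=m_\star$.

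For $m<m_\star$, property (i) gives $\varphi(b_{j+1})\gtrsim s$. By (iv) and induction, every $z_t$ in a later cycle projects orthogonally onto $\operatorname{span}\{e_0,\dots,e_{j+1}\}$ inside the segment $[0,b_{j+1}]$. So $\varphi(z_t)\gtrsim s$. At the last large step of cycle $j+1$, we have $x_t=b_{j+1}+\mathcal O(\epsilon s)$. Taking convex combinations,
$$\varphi(y_t)\gtrsim s\quad\text{for all $t$ after the large steps of cycle $j+1$.} \tag{20}$$
Other times after block $m+1$ exist only if $i<n$. At those times, $y_t$ is within $\mathcal O(\epsilon s)$ of the polygon $q_{m+1},\dots,q_{jn+n},b_{j+1}$. On this polygon $\varphi\gtrsim s$, by (i).

*Proof of (C).* If $i<n$, sum (17) and use (i). If $i=n$ and step $t$ is large, use (i) and (18) for cycle $j+1$, noting that $b_{j+1}-b_j=\kappa\sum_{k=1}^nd_{jn+k}$. If $i=n$ and step $t$ is small, use (20) and $\|y_t-Y_m\|=\mathcal O(s)$.

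**Step 5: the function.** Define affine functions backward by
$$\ell_m(u)=F_m+\langle g^{(m)},u-Y_m\rangle,\qquad F_{m_\star}=0,\qquad F_m=\ell_{m+1}(Y_m),$$
and let $f=\max\{0,\ell_1,\dots,\ell_{m_\star}\}$. Put $B_m=s_m\|g^{(m)}\|$. When $m$ increases by one, both $\|g^{(m)}\|$ and $B_m$ are multiplied by $\mathcal O(1/L)$. Also $\|g^{(1)}\|\le1$, so $f$ is $1$-Lipschitz.

By (A), $F_m-F_{m+1}\asymp B_{m+1}$. Hence $F_m\asymp B_{m+1}$ for $m<m_\star$. By (B), $\ell_k(0)<0$ for every $k$. So $0$ minimizes $f$, with $f_\star=0$, and it lies at distance $1$ from $z_1$.

Now let $t$ be in block $m$. We compare $\ell_m$ with every other piece at $y_t$.

- By (A), $\ell_m(y_t)\ge F_m\ge0$.
- The pieces $\ell_m$ and $\ell_{m+1}$ agree at $Y_m$, and $\|g^{(m+1)}\|=\mathcal O(\|g^{(m)}\|/L)$. So (A) gives $\ell_m(y_t)\ge\ell_{m+1}(y_t)$.
- The pieces $\ell_{m-1}$ and $\ell_m$ agree at $Y_{m-1}$. In the same way, (C) gives $\ell_{m-1}(y_t)\le\ell_m(y_t)$.
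- For $k\ge m+2$, we have $\ell_k(y_t)=\mathcal O(B_k)\le F_m$.
- For $k\le m-2$, (B) gives $\ell_k(y_t)<0$.

Thus $g^{(m)}\in\partial f(y_t)$, and the prescribed trajectory is a run of (1) on $f$.

Finally, $x_T=b_J+\mathcal O(\epsilon\varrho^J)$. By (19),
$$f(x_T)\ge\ell_{m_\star}(x_T)\gtrsim\frac{\varrho^{2J}}{\Lambda_{m_\star}}\ge\frac{\epsilon\varrho^{2J}}{\sqrt T}.$$
Since $J=\log T/(2n\log L)-\mathcal O(1)$, the theorem holds for any $0<a<\log\varrho/(n\log L)$. The dimension is $J+2$. ∎
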